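\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\renewcommand\thesection{\arabic{section}}
\renewcommand\thesubsection{\thesection.\arabic{subsection}}
\renewcommand\thesectiondis{\arabic{section}}
\renewcommand\thesubsectiondis{\thesectiondis.\arabic{subsection}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\len}{\mathit{len}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\OPT}{\mathit{OPT}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\begin{document}

\title{A Short Proof of the Approximation Ratios of the Dependency
Graph Approach with One Critical Section per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dependency graph approach of Chen, von der Br\"uggen, Shi, and
Ueter fixes the order of all critical sections offline and then applies
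list scheduling. Consider $N$ frame-based tasks, each with at most one
non-nested critical section, on $M$ identical processors. For every
fixed $\alpha>1$, the approach yields in polynomial time a
semi-partitioned schedule whose makespan is within a factor $\alpha$ of
the optimum if $M\geq N$, and within $1+\alpha-\alpha/M$ otherwise. The
original proof obtains the order from approximation algorithms for
single-machine scheduling that are built on Jackson's rule. This paper
gives a short, self-contained proof. Grouping the critical sections of
an optimal order by their midpoints produces a constant number of
batches, inside which any order is good enough. A knapsack-style table
then finds batches of nearly the same quality. The proof needs neither
Jackson's rule nor a distinction between long and short critical
sections.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Real-time tasks that share data protect it with locks, and the time
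spent waiting for a lock can decide whether a deadline is met.
Classical protocols, such as the priority ceiling protocol~\cite{SRL90}
and its distributed version~\cite{RSL88}, settle competing requests at
run time. Chen, von der Br\"uggen, Shi, and Ueter~\cite{CBSU18}
proposed to settle them in advance. Their \emph{dependency graph
approach} first arranges the critical sections of each semaphore in a
chain and then schedules the resulting precedence graph. It was later
extended to tasks with several critical sections~\cite{CSBU20}.

Their main approximation result~\cite[Theorem~8]{CBSU18} concerns $N$
tasks that are released together on $M$ identical processors and have
one non-nested critical section each. It provides polynomial-time
algorithms for the makespan with ratio $\alpha$ if $M\geq N$ and
$1+\alpha-\alpha/M$ if $M<N$, where $\alpha$ is $2$, $3/2$, $4/3$, or
$1+\epsilon$ for any fixed $\epsilon>0$.\footnote{The last value is
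printed as $\alpha=\epsilon$ in that theorem. The lemma it refers to
shows that $1+\epsilon$ is meant.} The scheduling step is a brief
application of Graham's argument~\cite{Graham69}. The difficulty lies
in choosing the chains, which amounts to sequencing jobs with release
and delivery times on one machine. For this step, Chen et al.\ rely on
the literature.

Regarding that sequencing problem, Kise et al.~\cite{KIM79} proved the
ratio $2$ for the extended Jackson's rule, which always starts an
available job with the longest delivery time. Potts~\cite{Potts80}
reached $3/2$ by iterating the rule on modified instances. Hall and
Shmoys~\cite{HS92} obtained $4/3$ and two polynomial-time approximation
schemes, again based on the rule, and Mastrolilli~\cite{Mas03} gave a
faster scheme. The shortest earlier proof of an approximation scheme
that we know is by Kacem and Kellerer~\cite[Sections~2 and~3]{KK17},
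see also~\cite{KK14}. It analyzes the critical sequence of a Jackson
schedule to bound the error by the length of an \emph{interference
job}. It then separates large jobs from small ones and enumerates
modified release and delivery times for the large jobs. Finally, a case
analysis shows that a large interference job does no harm in a maximal
modification compatible with an optimal sequence.

These proofs suggest two questions:
\begin{itemize}
\item \emph{Does a near-optimal dependency graph require a good
  dispatching rule?}
\item \emph{Do long critical sections require separate treatment?}
\end{itemize}
In the setting above, the answer to both is no.

\noindent\textbf{Contribution:} For frame-based tasks with at most one
non-nested critical section each, this paper provides the following:
\begin{itemize}
\item We show that the critical sections of a semaphore can be split
  into $k$ batches such that \emph{every} order inside the batches
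  gives a critical path of at most $1+4/k$ times the optimal length
  (Lemma~\ref{lem:exist}). The proof is a single estimate, which
  replaces the analysis of Jackson's rule, the classification of the
  jobs, and the extremal argument.
\item Three numbers describe a batch. Hence, for fixed $k$, nearly
  optimal batches are found in polynomial time by tabulating the
  rounded descriptions (Lemma~\ref{lem:find}).
\item Together with list scheduling, this gives the ratios of Chen et
  al.\ for every fixed $\alpha>1$, with any number of processors and
  semaphores (Theorem~\ref{thm:main}). One algorithm covers all four
  values of $\alpha$, and its analysis invokes no external result.
\end{itemize}

Several ingredients are borrowed. The two-step approach and its lower
bound come from~\cite{CBSU18}, and Lemma~\ref{lem:list} is Graham's
argument. Dynamic programming on rounded data goes back to Ibarra and
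Kim~\cite{IK75} and Horowitz and Sahni~\cite{HoSa76}. Coarse time grids
and rounding were already applied to the sequencing problem
in~\cite{HS92}, and small jobs are merged in~\cite{Mas03}. In min-sum
scheduling, jobs have been ordered by midpoints~\cite{MQS98} and
ordered freely within time slots~\cite{Sit13}. What we have not seen
before is the estimate of Lemma~\ref{lem:exist}, which covers critical
sections of all lengths at once, and the approximation scheme that
results from it.

\section{System Model}

\subsection{Task Model}

In a frame-based system, all tasks share one period and are released
together, so it suffices to study one frame. A set
$\mathbf{T}=\{\tau_1,\ldots,\tau_N\}$ is released at time $0$ on $M$
identical processors. In the notation of~\cite{CBSU18}, task $\tau_i$
consists of three \emph{subjobs}, which run one after another:
\begin{itemize}
\item a first non-critical section of length $C_{i,1}$,
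\item a critical section of length $A_{i,1}$, guarded by one binary
  semaphore, and
\item a second non-critical section of length $C_{i,2}$.
\end{itemize}
The lengths are nonnegative rationals, and their sum over all tasks is
$W>0$. A task that needs no lock gets a critical section of length zero
and a semaphore of its own.

\subsection{Scheduling Strategies}

A processor runs at most one subjob at a time, and a task runs on at
most one processor at a time. The critical sections of a semaphore are
executed in some total order, and none starts until the previous one
has finished. In particular, a preempted critical section keeps its
lock. A schedule is \emph{partitioned} if each task stays on one
processor, \emph{semi-partitioned} if each subjob does, and
\emph{global} if migration is unrestricted.

\subsection{Approximation Metric}

The \emph{makespan} is the time at which the last subjob finishes. Let
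$\OPT$ be the optimal makespan when preemption and migration are both
allowed. An algorithm has \emph{approximation ratio} $\rho$ if its
makespan never exceeds $\rho\cdot\OPT$. The same ratio then holds
against the optimum of any more restricted class of schedules.

\section{The Dependency Graph Approach}

\begin{definition}
A \textbf{dependency graph} $G$ has the subjobs as vertices, weighted
by their lengths. Its directed edges join the three subjobs of each
task in their given order, and join the critical sections of each
semaphore into a chain. The largest weight of a path is $\len(G)$.
\end{definition}

Only the orders of the chains can be chosen. Throughout the paper,
$G^*$ is a dependency graph that minimizes $\len$, and $L=\len(G^*)$.

Each semaphore has its own component of $G$. Let $S$ be the set of the
indices of its tasks, and let $\pi(i)$ be the position of $\tau_i$ in
its chain. A maximal path in this component enters the chain at some
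task $\tau_i$ and leaves it at some task $\tau_j$, possibly with $i=j$.
The longest path in the component therefore has weight
\begin{equation}
\label{eq:len}
\max_{\pi(i)\leq\pi(j)}\Bigl\{C_{i,1}
 +\sum_{h:\,\pi(i)\leq\pi(h)\leq\pi(j)}A_{h,1}+C_{j,2}\Bigr\},
\end{equation}
where $h$, $i$, and $j$ range over $S$.

\begin{lemma}
\label{lem:lb}
$\OPT\geq\max\{W/M,\,L\}$.
\end{lemma}
\begin{proof}
The processors complete at most $M$ units of work per unit of time.
Moreover, the orders in which a schedule grants the semaphores define a
dependency graph $G$. The subjobs on any path of $G$ run one after
another, so the makespan is at least $\len(G)\geq L$.
\end{proof}

\section{Computational Complexity}

This section explains why $\alpha=1$ is out of reach unless
$\mathcal{P}=\mathcal{NP}$, and it is not used later. The statement is
due to Chen et al.~\cite[Theorem~3]{CBSU18}. The proof applies the
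classical separator construction for one machine~\cite{LRB77,GJ79}
directly to tasks.

\begin{theorem}
\label{thm:hard}
Minimizing the makespan is strongly $\mathcal{NP}$-hard, even with one
semaphore and $M\geq N$. This holds for partitioned, semi-partitioned,
and global schedules, with or without preemption.
\end{theorem}
\begin{proof}
In 3-Partition, we are given positive integers $B$ and
$x_1,\ldots,x_{3m}$ with $B/4<x_i<B/2$ and $\sum_i x_i=mB$. Deciding
whether the $x_i$ can be split into $m$ groups of sum $B$ is strongly
$\mathcal{NP}$-complete~\cite{GJ79}. Put $D=m(B+1)-1$. On one
semaphore, create a task with lengths $(0,x_i,0)$ for each $i$, and for
$t=1,\ldots,m-1$ a \emph{separator} with lengths
\[
\bigl(t(B+1)-1,\;1,\;D-t(B+1)\bigr).
\]
Each separator has total length $D$. If the makespan is at most $D$,
the separators thus run without a break, and they leave the semaphore
free in exactly $m$ gaps of length $B$. Every other critical section
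lies within one gap, which gives the required groups. Conversely, given
the groups, run one group in each gap and give every task its own
processor. This schedule is partitioned and non-preemptive and has
makespan $D$.
\end{proof}

\section{An Algorithm to Construct $G$}
\label{sec:construct}

Fix an integer $k\geq1$ and a semaphore with index set $S\neq\emptyset$.
The idea is to allow ties in Eq.~\eqref{eq:len} and to use only $k$
positions.

\begin{definition}
A \textbf{ranking} is a map $b:S\to\{1,\ldots,k\}$. The tasks of one
rank form a \textbf{batch}. The value $\cost(b)$ is
\begin{equation}
\label{eq:cost}
\max_{b(i)\leq b(j)}\Bigl\{C_{i,1}
 +\sum_{h:\,b(i)\leq b(h)\leq b(j)}A_{h,1}+C_{j,2}\Bigr\}.
\end{equation}
\end{definition}

We first show that a cheap ranking exists and then how to find one.

\begin{lemma}
\label{lem:exist}
Some ranking $b$ has $\cost(b)\leq L+4L/k$.
\end{lemma}
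\begin{proof}
Execute $G^*$ with one processor per task, starting each subjob as
early as possible. This schedule ends at time $L$. If the critical
section of $\tau_i$ occupies $[s_i,f_i]$, then
\[
C_{i,1}\leq s_i\qquad\text{and}\qquad C_{i,2}\leq L-f_i .
\]
Partition $[0,L]$ into $k$ consecutive slots of length $L/k$. For
$i\in S$, let $b(i)$ be the number of the slot that contains the
midpoint $(s_i+f_i)/2$.

Both $s_i$ and $f_i$ are nondecreasing along the chain, so each batch
is a contiguous part of the chain. Within a batch, the sum $s_i+f_i$
grows by at most $2L/k$. Hence \emph{each} of $s_i$ and $f_i$ grows by
at most $2L/k$ within a batch.

Now let $b(i)\leq b(j)$. Let $\tau_x$ be the first task in the batch of
$\tau_i$, and let $\tau_y$ be the last task in the batch of $\tau_j$.
The critical sections summed in Eq.~\eqref{eq:cost} lie in $[s_x,f_y]$
and do not overlap. The term of the pair $(i,j)$ is therefore at most
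\begin{align*}
s_i+(f_y-s_x)+(L-f_j)&=L+(s_i-s_x)+(f_y-f_j)\\
&\leq L+4L/k.\qedhere
\end{align*}
\end{proof}

To search for a ranking, let $X$ be the largest length of a subjob, so
that $0<X\leq L$. Round every length down to a multiple of
\[
\mu=\frac{X}{k(N+2)},
\]
and write $\cost'$ for the cost under the rounded lengths. The
\emph{profile} of a ranking of $S$, or of a subset of $S$, records
three numbers for each batch $t$:
\begin{itemize}
\item $R_t$, the largest rounded $C_{i,1}$ in the batch,
\item $P_t$, the sum of the rounded $A_{i,1}$ in the batch, and
\item $Q_t$, the largest rounded $C_{i,2}$ in the batch.
\end{itemize}
A maximum over an empty batch is $-\infty$. The profile determines the
rounded cost, since
\begin{equation}
\label{eq:profile}
\cost'(b)=\max_{u\leq v}\{R_u+P_u+\cdots+P_v+Q_v\}.
\end{equation}
Algorithm~\ref{alg:graph} accordingly stores only one ranking per
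profile.

\begin{algorithm}[t]
\caption{Graph Construction by Batches}
\label{alg:graph}
\begin{algorithmic}[1]
\small
\REQUIRE task set $\mathbf{T}$ and integer $k\geq1$;
\FOR{each semaphore, with index set $S$}
  \STATE let the table contain only the ranking of the empty set;
  \FOR{each $i\in S$}
    \STATE replace every ranking $b$ in the table by its $k$
      extensions, with $b(i)=1,\ldots,k$;
    \STATE keep one ranking for each profile that occurs;
  \ENDFOR
  \STATE select a ranking $\hat b$ in the table that minimizes $\cost'$;
  \STATE chain the critical sections by nondecreasing $\hat b$,
    breaking ties arbitrarily;
\ENDFOR
\STATE return the resulting graph $G$, with the original lengths;
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:find}
For fixed $k$, Algorithm~\ref{alg:graph} runs in polynomial time. The
ranking $\hat b$ that it selects for $S$ satisfies
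$\cost(\hat b)\leq\cost(b)+L/k$ for every ranking $b$ of $S$.
\end{lemma}
\begin{proof}
Each of the $3k$ entries of a profile is $-\infty$ or a multiple of
$\mu$ in $[0,NX]$. Hence at most $(kN(N+2)+2)^{3k}$ rankings are kept
after each of the $N$ insertions, and the running time is polynomial.

When a task is inserted, the new profile depends only on the old
profile, the task, and its rank. By induction, the table thus
represents every profile of a ranking of the tasks inserted so far. By
Eq.~\eqref{eq:profile}, $\hat b$ minimizes $\cost'$ over all rankings
of $S$.

A term of Eq.~\eqref{eq:cost} adds at most $N+2$ lengths, so rounding
lowers it by at most $(N+2)\mu\leq L/k$. Consequently,
\[
\cost(\hat b)-L/k\leq\cost'(\hat b)\leq\cost'(b)\leq\cost(b).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:graph}
For fixed $k$, Algorithm~\ref{alg:graph} constructs in polynomial time
a dependency graph $G$ with $\len(G)\leq(1+5/k)L$.
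\end{theorem}
\begin{proof}
In each constructed chain, $\pi(i)\leq\pi(h)\leq\pi(j)$ implies
$\hat b(i)\leq\hat b(h)\leq\hat b(j)$. The value of Eq.~\eqref{eq:len}
is therefore at most $\cost(\hat b)$, which is at most $L+5L/k$ by
Lemmas~\ref{lem:exist} and~\ref{lem:find}.
\end{proof}

\section{An Algorithm to Schedule $G$}
\label{sec:schedule}

\subsection{Semi-Partitioned Scheduling}

A subjob \emph{waits} if all its predecessors in $G$ have finished but
it has not started. A \emph{list schedule}~\cite{Graham69} starts a
waiting subjob whenever a processor is free and runs it there to
completion. Such a schedule is semi-partitioned, respects mutual
exclusion because of the chains, and can be computed in polynomial
time.

\begin{lemma}
\label{lem:list}
The makespan $F$ of any list schedule of $G$ satisfies
\[
F\leq\frac{W}{M}+\Bigl(1-\frac1M\Bigr)\len(G).
\]
If $M\geq N$, then $F\leq\len(G)$.
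\end{lemma}
\begin{proof}
Begin with a subjob that finishes at time $F$, and repeatedly move to
an immediate predecessor that finishes last, until there is none. This
traces a path of some weight $\ell\leq\len(G)$. At every time in
$[0,F)$, a subjob of this path either runs or waits. Running accounts
for $\ell$ units of time. During the other $F-\ell$ units, all $M$
processors are busy. Thus $\ell+M(F-\ell)\leq W$, which gives the first
bound.

A subjob can wait for a positive time only while $M$ other tasks are
running. This is impossible if $M\geq N$, and then $F=\ell$.
\end{proof}

The main theorem follows.

\begin{theorem}
\label{thm:main}
Consider $N$ frame-based tasks, each with at most one non-nested
critical section, on $M$ identical processors. For $\alpha\geq1$, let
\[
\rho=\begin{cases}
\alpha & \text{if } M\geq N,\\
1+\alpha-\dfrac{\alpha}{M} & \text{if } M<N.
\end{cases}
\]
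\begin{itemize}
\item[(a)] Every list schedule of a dependency graph $G$ with
  $\len(G)\leq\alpha\,\len(G^*)$ has makespan at most $\rho\cdot\OPT$.
\item[(b)] For every fixed $\alpha>1$, a semi-partitioned schedule with
  makespan at most $\rho\cdot\OPT$ can be computed in polynomial time.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:lb} gives $W/M\leq\OPT$ and $\len(G)\leq\alpha\OPT$.
Substituting these into Lemma~\ref{lem:list} proves (a). For (b), apply
(a) to the graph of Theorem~\ref{thm:graph} with
$k=\lceil5/(\alpha-1)\rceil$.
\end{proof}

\subsection{Remarks: Relation to the Original Statement}

The choices $k=5$, $10$, $15$, and $\lceil5/\epsilon\rceil$ give the
four ratios of~\cite[Theorem~8]{CBSU18}. The strongest is $1+\epsilon$
for $M\geq N$ and $2+\epsilon-(1+\epsilon)/M$ for $M<N$.

Chen et al.\ attain these ratios with four existing sequencing
algorithms, and part~(a) covers those as well. Read $C_{i,1}$,
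$A_{i,1}$, and $C_{i,2}$ as the release, processing, and delivery time
of a job on one machine. Then Eq.~\eqref{eq:len} is the earliest
possible time of the last delivery under the order $\pi$. The extended
Jackson's rule, Potts' algorithm, and the heuristic and the schemes of
Hall and Shmoys minimize this quantity within the factors $2$, $3/2$,
$4/3$, and $1+\epsilon$, respectively~\cite{KIM79,Potts80,HS92}. Their
graphs therefore satisfy the hypothesis of~(a). We do not reprove the
guarantees of these particular algorithms, and the proof of
Theorem~\ref{thm:main} does not use them.

\section{Conclusion}

This paper reproves the approximation ratios of the dependency graph
approach for frame-based tasks with at most one non-nested critical
section each. Three points summarize the argument:
\begin{itemize}
\item No dispatching rule is needed. Up to a factor $1+\epsilon$ in the
  critical path length, it is enough to assign the critical sections of
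  each semaphore to $O(1/\epsilon)$ batches.
\item Long critical sections need no separate treatment. If two
  non-overlapping intervals have close midpoints, then their starting
  times are close and so are their finishing times.
\item The gain is in the proof, not in the running time. The degree of
  our polynomial bound grows linearly with $1/\epsilon$, so the
  classical heuristics and the scheme in~\cite{Mas03} remain faster.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{CBSU18}
J.-J. Chen, G.~von~der Br\"uggen, J.~Shi, and N.~Ueter.
Dependency graph approach for multiprocessor real-time synchronization.
arXiv:1809.02892, 2018.

\bibitem{CSBU20}
J.-J. Chen, J.~Shi, G.~von~der Br\"uggen, and N.~Ueter.
Scheduling of real-time tasks with multiple critical sections in
multiprocessor systems. arXiv:2007.08302, 2020.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of
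NP-Completeness}. Freeman, 1979.

\bibitem{Graham69}
R.~L. Graham. Bounds on multiprocessing timing anomalies.
\emph{SIAM J. Appl. Math.}, 17(2):416--429, 1969.

\bibitem{HS92}
L.~A. Hall and D.~B. Shmoys. Jackson's rule for single-machine
scheduling: Making a good heuristic better.
\emph{Math. Oper. Res.}, 17(1):22--35, 1992.

\bibitem{HoSa76}
E.~Horowitz and S.~Sahni. Exact and approximate algorithms for
scheduling nonidentical processors. \emph{J. ACM}, 23(2):317--327, 1976.

\bibitem{IK75}
O.~H. Ibarra and C.~E. Kim. Fast approximation algorithms for the
knapsack and sum of subset problems. \emph{J. ACM}, 22(4):463--468, 1975.

\bibitem{KK14}
I.~Kacem and H.~Kellerer. Approximation algorithms for no idle time
scheduling on a single machine with release times and delivery times.
\emph{Discrete Appl. Math.}, 164:154--160, 2014.

\bibitem{KK17}
I.~Kacem and H.~Kellerer. Approximation schemes for minimizing the
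maximum lateness on a single machine with release times under
non-availability or deadline constraints. arXiv:1708.05102, 2017.

\bibitem{KIM79}
H.~Kise, T.~Ibaraki, and H.~Mine. Performance analysis of six
approximation algorithms for the one-machine maximum lateness
scheduling problem with ready times.
\emph{J. Oper. Res. Soc. Japan}, 22:205--224, 1979.

\bibitem{LRB77}
J.~K. Lenstra, A.~H.~G. Rinnooy~Kan, and P.~Brucker. Complexity of
machine scheduling problems. \emph{Ann. Discrete Math.}, 1:343--362, 1977.

\bibitem{Mas03}
M.~Mastrolilli. Efficient approximation schemes for scheduling problems
with release dates and delivery times.
\emph{J. Scheduling}, 6(6):521--531, 2003.

\bibitem{MQS98}
A.~Munier, M.~Queyranne, and A.~S. Schulz. Approximation bounds for a
general class of precedence constrained parallel machine scheduling
problems. In \emph{IPCO}, pages 367--382, 1998.

\bibitem{Potts80}
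C.~N. Potts. Analysis of a heuristic for one machine sequencing with
release dates and delivery times.
\emph{Oper. Res.}, 28(6):1436--1441, 1980.

\bibitem{RSL88}
R.~Rajkumar, L.~Sha, and J.~P. Lehoczky. Real-time synchronization
protocols for multiprocessors. In \emph{RTSS}, pages 259--269, 1988.

\bibitem{SRL90}
L.~Sha, R.~Rajkumar, and J.~P. Lehoczky. Priority inheritance
protocols: An approach to real-time synchronization.
\emph{IEEE Trans. Computers}, 39(9):1175--1185, 1990.

\bibitem{Sit13}
R.~Sitters. Polynomial time approximation schemes for the traveling
repairman and other minimum latency problems. arXiv:1307.4289, 2013.

\end{thebibliography}

\end{document}
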